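# A short proof that regulated consolidation improves generalization in linear complementary learning systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replaying a memory helps a learner extract a rule, but it also rehearses the noise in that memory. Sun, Advani, Spruston, Saxe and Fitzgerald quantified this tradeoff with a model in which a cortical student learns from a hippocampal notebook. Here we give a short, self-contained proof of their main analytical results. We keep their setting: a linear student, an isotropic Gaussian teacher, a high-dimensional limit with proportionally many examples, and an idealized notebook with exact index retrieval, index-averaged replay updates and nearest-neighbor prediction. The notebook calculations reduce to one symmetry argument, and the optimal online learning rate follows from completing a square. The replay curves follow from one real equation, which we derive without assuming any result from random matrix theory. In this setting we also prove two statements that the original work supported numerically or heuristically. For a noisy teacher, the optimal amount of replay is unique and increases with predictability. At every positive load and signal-to-noise ratio, optimally stopped replay generalizes strictly better than one-pass learning with any deterministic learning-rate schedule.

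## INTRODUCTION

A learner with limited experience can gain by revisiting what it has seen. Complementary learning systems theory assigns this job to the hippocampus, which stores episodes quickly and replays them to a slowly learning neocortex [1]. The generalization-optimized version of the theory (Go-CLS) adds that replay should stop once it begins to impair prediction [2].

The mathematical case for Go-CLS draws on several sources. Its replay curves are imported from studies of linear networks [3, 4], which rely on the Marchenko–Pastur theorem [5]. The shortest rigorous route to those curves that we know combines the risk formulas of Ali, Kolter and Tibshirani [6] with Yaskov's proof of that theorem [7]. It uses complex resolvent estimates, martingale concentration and the Stieltjes continuity theorem. The notebook and online learning results require separate, longer calculations [2].

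The qualitative conclusions rest on further steps. The dependence of the stopping time on predictability is estimated from a single eigenvalue [2, 4], although conditions under which early stopping helps are known in related models [8, 9]. The advantage of replay over online learning is shown by plotting the two solutions. Comparisons of this kind are classical [10], but the outcome is not automatic: over general linear regression problems, neither gradient descent nor one-pass stochastic gradient descent dominates the other [11].

Here we prove the formulas and these conclusions together. Sun et al. do not label a main theorem, so we take it to be their analysis of four learning policies (Sections 4–7 of their supplement) and the resulting comparison. Our proof uses only the textbook tools listed in Methods.

## RESULTS

### Formalizing the four learning policies

The *teacher* generates independent examples $y=\bar wx+\epsilon$, where

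$$x\sim\mathcal N(0,I_N/N),\qquad \bar w_i\sim\mathcal N(0,\sigma_w^2),\qquad \epsilon\sim\mathcal N(0,\sigma_\epsilon^2),\qquad \sigma_w^2+\sigma_\epsilon^2=1.$$

All of these variables are independent, and $\bar w$ is shared across examples. Predictability is measured by $S=\sigma_w^2/\sigma_\epsilon^2\in(0,\infty]$, and we put $\nu=1/S$. The $P$ training examples form the columns of $X\in\mathbb R^{N\times P}$ and $Y\in\mathbb R^{1\times P}$. We write $C=XX^T$ and let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$.

The *student* predicts $wx$, starting from $w=0$. The memory error $E_m$ and generalization error $E_g$ are the expected squared errors on stored and new examples. We define the *excess error* $\ell$ by

$$E_g=\sigma_\epsilon^2+\sigma_w^2\,\ell .$$

For the student, $\ell=\mathbb E\|\bar w-w\|^2/(N\sigma_w^2)$.

The *notebook* assigns each example $z^\mu=(x^\mu,y^\mu)$ an independent index $\xi^\mu$. This index is uniform among the vectors in $\{0,1\}^M$ with exactly $aM$ ones, where $0<a<1$. Hebbian weights reactivate the example as

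$$\tilde z^\mu=\sum_{\kappa=1}^P K_{\kappa\mu}z^\kappa,\qquad K_{\kappa\mu}=\frac{(\xi^\kappa-a\mathbf 1)\cdot\xi^\mu}{Ma(1-a)}.$$

We adopt the three idealizations under which Sun et al. derive their formulas. Stored indices are retrieved exactly. During replay, the student follows the update averaged over indices. On a new input, the notebook returns the output of the nearest stored input.

There are four policies.

- The **online student** sees each example once and adds $\eta_\mu(y^\mu-wx^\mu)x^{\mu T}$ to $w$, with deterministic rates $\eta_\mu$.
- The **online notebook** makes all predictions without the student.
- **Memory-optimized replay** runs $\dot w=(Y-wX)X^T$ indefinitely. Part (b) below shows that this is the averaged replay dynamics, up to the unit of time.
- **Generalization-optimized replay** stops the same flow at the time $t^*$ that minimizes the limiting $E_g$.

The replay curves involve the Marchenko–Pastur measure. With $\lambda_\pm=(1\pm\sqrt\alpha)^2$ and $u_+=\max(u,0)$, it is

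$$d\rho=(1-\alpha)_+\,\delta_0+\frac{s(\lambda)}{2\pi\lambda}\,d\lambda,\qquad s(\lambda)=\sqrt{(\lambda_+-\lambda)_+(\lambda-\lambda_-)_+}.$$

We set $h(t)=\int e^{-\lambda t}d\rho$. Integrands are extended to $\lambda=0$ by continuity.

### The Go-CLS theorem

**Theorem.** In the model above, the following hold for every $\alpha\in(0,\infty)$ and $S\in(0,\infty]$.

**(a) Online student.** If $\eta_\mu=\eta(\mu/N)$ for a continuous function $\eta$, the limiting error solves

$$\frac{dE_g}{d\alpha}=-\eta(2-\eta)E_g+2\eta\sigma_\epsilon^2,\qquad E_g(0)=1. \tag{1}$$

The least limiting excess error over all deterministic schedules, including those that depend on $N$, is the root $\ell_{\rm on}\in(0,1)$ of

$$A(\ell):=\nu(1/\ell-1)-\log\ell=\alpha. \tag{2}$$

It is attained by $\eta=1-\sigma_\epsilon^2/E_g$, for which $dE_g/d\alpha=2\sigma_\epsilon^2-E_g-\sigma_\epsilon^4/E_g$.

**(b) Notebook.** At every finite size, reactivation is unbiased and has memory error $(P-1)/(M-1)$. Replaying all $P$ examples gives, on average, the exact batch update multiplied by $1+(P-1)/(M-1)$. The notebook's generalization error tends to $2$.

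**(c) Memory-optimized replay.** For each $t>0$, the limiting errors and weight norm are

$$E_g(t)=\sigma_\epsilon^2+\int\Big[\sigma_w^2e^{-2\lambda t}+\sigma_\epsilon^2\frac{(1-e^{-\lambda t})^2}{\lambda}\Big]d\rho, \tag{3}$$

$$E_m(t)=\frac1\alpha\int(\sigma_w^2\lambda+\sigma_\epsilon^2)e^{-2\lambda t}d\rho+\Big(1-\frac1\alpha\Big)\sigma_\epsilon^2, \tag{4}$$

$$\lim\frac{\mathbb E\|w(t)\|^2}{N}=\int(\sigma_w^2\lambda+\sigma_\epsilon^2)\frac{(1-e^{-\lambda t})^2}{\lambda}\,d\rho. \tag{5}$$

The corresponding quantities for a single teacher and data set converge in probability to the same limits. The memory error decreases strictly to $(1-1/\alpha)_+\sigma_\epsilon^2$. The excess error tends to

$$\ell(\infty)=(1-\alpha)_++\nu\,\frac{\min(1,\alpha)}{|1-\alpha|}. \tag{6}$$

The last term is zero if $S=\infty$, and it is infinite if $S<\infty$ and $\alpha=1$.

**(d) Generalization-optimized replay.** If $S=\infty$, then $E_g$ decreases strictly and $t^*=\infty$. If $S<\infty$, then $E_g$ decreases strictly until a unique time $t^*$ and increases strictly afterwards. In that case

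$$\frac{\log(1+S\lambda_+)}{\lambda_+}<t^*<\frac{\log(1+S\lambda_-)}{\lambda_-}\le S, \tag{7}$$

$$E_m(t^*)=\sigma_\epsilon^2\,\frac{\alpha-1+h(t^*)}{\alpha}>E_m(\infty). \tag{8}$$

As $S$ increases, $t^*$ increases strictly, while $E_g(t^*)$ and $E_m(t^*)$ decrease strictly.

**(e) Comparison.** The least limiting excess error of any predictor is

$$\ell_B=\tfrac12\Big(1-\alpha-\nu+\sqrt{(\alpha+\nu-1)^2+4\nu}\Big). \tag{9}$$

It is attained by the ridge weights $YX^T(C+\nu)^{-1}$, or by minimum-norm interpolation if $\nu=0$. Regulated replay satisfies

$$\ell_B\le\ell(t^*)\le\tfrac54\,\ell_B,\qquad \ell(t^*)<\ell_{\rm on}<1. \tag{10}$$

Parts (a)–(e) are proved in Supplementary Material 1–5, respectively.

### Predictability sets the amount of consolidation

Parts (c) and (d) contain the central claim of Go-CLS. Unlimited replay is optimal exactly when the teacher is noiseless. Otherwise the student should stop while its memory error can still be reduced. As $S\to0$, Eqs. (7) and (8) give $t^*\to0$ and $E_m(t^*)\to1$, so recall remains dependent on the notebook. As $S\to\infty$, they give $t^*\to\infty$ and $E_m(t^*)\to0$, so transfer becomes complete.

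### Two memory systems generalize better than either alone

By parts (b) and (e), regulated replay has lower generalization error than the best online student, which in turn has lower error than the notebook. For a noiseless teacher, the gain over the online student is $e^{-\alpha}-(1-\alpha)_+$. This gain is largest at $\alpha=1$, the load at which any noise makes the error of unlimited replay diverge.

## DISCUSSION

The simplification comes from four replacements.

| Result | Earlier argument | Argument here |
|---|---|---|
| Optimal online rate | Backward induction [2] | Completing a square |
| Notebook recall and replay | Case-by-case fourth moments of index entries [2] | One covariance matrix, fixed by symmetry |
| Notebook generalization | Gaussian annulus theorem [2] | One moment bound |
| Input spectrum | Complex resolvents, martingale concentration and a continuity theorem [7] | One monotone real equation |

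The last equation does three jobs. It determines the spectrum, it gives the optimal error (9), and its inverse Laplace transform gives the comparison with online learning.

Several ingredients are borrowed. The linear solution of the flow is standard [3, 4, 6]. The leave-one-out identity is also standard [7], and its use at real arguments goes back at least to Tse and Hanly [12]. Yaskov's theorem is more general than the Gaussian case needed here. The equation relating $h$ to its derivative is the response equation of dynamical mean-field theory [13], and our uniqueness argument is the classical rule of signs for Laplace transforms [14]. The comparison with ridge regression at $t=S$ is due to Ali et al. [6]. Their constant $1.2147$ is sharper than our $5/4$, which we use because it has a one-line proof. We know of no earlier proof of the uniqueness in part (d), or of $\ell(t^*)<\ell_{\rm on}$ for all $\alpha$ and $S$.

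The theorem has the same scope as the original analysis. It assumes the three notebook idealizations, and in particular it does not describe replay with one fixed set of indices at positive $P/M$. The stopping time requires knowledge of $S$ and $\alpha$. We do not address the experimental fits or the alternative sources of unpredictability discussed in [2].

## METHODS

### Standard tools

We use Gaussian conditioning, convergence of Euler's method, the Stone–Weierstrass theorem, uniqueness of Laplace transforms, and three elementary facts.

*Gaussian quadratic forms.* If $v\sim\mathcal N(0,\Sigma)$ and $B$ is symmetric, then $v^TBv$ has mean $\operatorname{tr}(B\Sigma)$ and variance $2\operatorname{tr}[(B\Sigma)^2]$.

*Sherman–Morrison formula.* If $Q$ is positive definite, then $(Q^{-1}+xx^T)^{-1}=Q-Qxx^TQ/(1+x^TQx)$.

*Chebyshev's integral inequality.* If $f_1,f_2$ are bounded and nonincreasing and $\pi$ is a finite positive measure, then

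$$\int d\pi\int f_1f_2\,d\pi\ge\int f_1\,d\pi\int f_2\,d\pi.$$

The inequality is strict if both functions decrease strictly and $\pi$ is not concentrated at one point. This follows by integrating $(f_1(u)-f_1(v))(f_2(u)-f_2(v))\ge0$ in both variables.

### Correspondence with the original formulas

Our Eqs. (1), (3), (4), (5) and (9) correspond to supplementary Eqs. (31), (91), (90), (93) and (99) of [2], with $\tau=1$ and squared weight norms divided by $N$. Their Eq. (90) multiplies the last term by $\mathbb 1\{\alpha>1\}$. It agrees with our Eq. (4) if its integral omits the atom at zero, which is necessary for $E_m(0)=1$ when $\alpha<1$. Their Eq. (99) approximates $\ell(t^*)$ by $\ell_B$, and our Eq. (10) bounds the error of that approximation.

---

# Supplementary Material

## 1 The online student

### 1.1 Error dynamics

One update changes $d=\bar w-w$ to $d-\eta(dx+\epsilon)x^T$. For fixed $d$,

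$$\mathbb E(dx)^2=\frac{\|d\|^2}{N},\qquad \mathbb E\big[(dx)^2\|x\|^2\big]=\Big(1+\frac2N\Big)\frac{\|d\|^2}{N}.$$

Expanding the squared norm gives the next excess error,

$$\ell_{\rm next}=\ell+\frac1N\Big[-2\eta\ell+\eta^2\big((1+2/N)\ell+\nu\big)\Big]. \tag{11}$$

For a continuous schedule this is Euler's method, with local error $O(N^{-2})$, for the linear equation

$$\ell'=-2\eta\ell+\eta^2(\ell+\nu)=(\ell+\nu)\Big(\eta-\frac{\ell}{\ell+\nu}\Big)^2-\frac{\ell^2}{\ell+\nu},\qquad \ell(0)=1. \tag{12}$$

Substituting $E_g=\sigma_w^2(\ell+\nu)$ gives Eq. (1).

### 1.2 The best schedule

We have $A(1)=0$ and $A'(\ell)=-(\ell+\nu)/\ell^2$. Thus $\ell_{\rm on}(\alpha)=A^{-1}(\alpha)$ solves Eq. (12) with $\eta=\ell_{\rm on}/(\ell_{\rm on}+\nu)=1-\sigma_\epsilon^2/E_g$. Its derivative is $-\ell_{\rm on}^2/(\ell_{\rm on}+\nu)$, which gives the stated equation for $E_g$.

For an arbitrary schedule and $N\ge2$, drop the term $2/N$ in Eq. (11) and complete the same square:

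$$\ell_{\rm next}\ge\ell-\delta,\qquad \delta=\frac{\ell^2}{N(\ell+\nu)}\le\frac\ell N.$$

On $[\ell-\delta,\ell]$ we have $|A'|\le(1-1/N)^{-2}(\ell+\nu)/\ell^2$. Each update therefore raises $A$ by at most $N^{-1}(1-1/N)^{-2}$. After $P$ updates, $A(\ell)\le\alpha+o(1)$, so $\liminf\ell\ge\ell_{\rm on}$. This proves part (a). ∎

## 2 The notebook

### 2.1 Recall and replay

Put $u^\mu=(\xi^\mu-a\mathbf 1)/\sqrt{Ma(1-a)}$. These are independent, mean-zero unit vectors orthogonal to $\mathbf 1$, and $K_{\kappa\mu}=u^\kappa\cdot u^\mu$. Their covariance is invariant under permutations of the coordinates, annihilates $\mathbf 1$, and has trace one. It is therefore $1/(M-1)$ times the projection onto $\mathbf 1^\perp$.

It follows that $K_{\mu\mu}=1$ and that, given $u^\mu$, the other overlaps $K_{\kappa\mu}$ are independent with mean zero and variance $1/(M-1)$. Averaging over indices,

$$\mathbb E\,\tilde z^\mu=z^\mu,\qquad \mathbb E\,\tilde z^\mu\tilde z^{\mu T}=z^\mu z^{\mu T}+\frac1{M-1}\sum_{\kappa\ne\mu}z^\kappa z^{\kappa T}. \tag{13}$$

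The output coordinate has $\mathbb E(y^\kappa)^2=1$, so the memory error is $(P-1)/(M-1)$. The update $(y-wx)x^T$ is linear in $zz^T$. Summing Eq. (13) over $\mu$ therefore gives the batch update multiplied by $1+(P-1)/(M-1)$.

### 2.2 Generalization

For a new input $x$, let $D_\mu=\|x-x^\mu\|^2$. The nearest neighbor is selected independently of $\bar w$ and the noise, so

$$E_g=\sigma_w^2\,\mathbb E\min_\mu D_\mu+2\sigma_\epsilon^2.$$

Each $D_\mu$ has law $(2/N)\chi_N^2$, and $\chi^2_N$ has fourth central moment $12N^2+48N$. Hence

$$\mathbb E\big(\min_\mu D_\mu-2\big)^4\le P\,\mathbb E(D_1-2)^4=O(1/N).$$

Thus $E_g\to2$, which completes part (b). ∎

## 3 Memory-optimized replay

### 3.1 One equation for the input spectrum

For $z>0$, define

$$G(z)=\int\frac{d\rho}{\lambda+z},\qquad R(z)=\int\frac{\lambda\,d\rho}{\lambda+z}.$$

Put $b=1+\alpha+z$ and $c=2\sqrt\alpha$. The substitution $\lambda=1+\alpha+c\cos\theta$ gives

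$$R=\frac1{2\pi}\int_0^\pi\frac{c^2\sin^2\theta}{b+c\cos\theta}\,d\theta=\frac1{2\pi}\int_0^\pi\Big[b-c\cos\theta-\frac{b^2-c^2}{b+c\cos\theta}\Big]d\theta=\frac{b-\sqrt{b^2-4\alpha}}2. \tag{14}$$

Letting $z\downarrow0$ shows that the density has mass $\min(1,\alpha)$. So $\rho$ is a probability measure and $R=1-zG$. The quadratic $R^2-bR+\alpha=0$ then reads

$$1-zG=\frac{\alpha G}{1+G}. \tag{15}$$

We next show that the finite matrix $C$ nearly satisfies the same equation. Let $Q=(C+z)^{-1}$ and $G_N=\operatorname{tr}Q/N$. Let $Q_\mu$ be the same inverse with example $\mu$ removed, and put $k_\mu=x^{\mu T}Q_\mu x^\mu$. The Sherman–Morrison formula gives

$$1-zG_N=\frac1N\sum_\mu x^{\mu T}Qx^\mu=\frac1N\sum_\mu\frac{k_\mu}{1+k_\mu},$$

$$0\le\operatorname{tr}Q_\mu-\operatorname{tr}Q=\frac{x^{\mu T}Q_\mu^2x^\mu}{1+k_\mu}\le\frac1z.$$

Given $Q_\mu$, the variable $k_\mu$ has mean $\operatorname{tr}Q_\mu/N$ and variance at most $2/(Nz^2)$. Therefore

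$$\mathbb E|k_\mu-G_N|\le\frac{\sqrt{2/N}+1/N}{z}.$$

Set $F(u)=zu+\alpha u/(1+u)$. Since $u/(1+u)$ is bounded and 1-Lipschitz on $[0,\infty)$, we obtain $\mathbb E|F(G_N)-1|\to0$. But $F(G)=1$ by Eq. (15), and $F'\ge z$. Hence $\mathbb E|G_N-G|\to0$.

It follows that

$$\mathbb E\,\Big|\frac1N\operatorname{tr}f(C)-\int f\,d\rho\Big|\to0\qquad\text{for every continuous } f \text{ on }[0,\infty]. \tag{16}$$

Indeed, this property passes to linear combinations and uniform limits, and it holds for constants and for $r_z(\lambda)=1/(\lambda+z)$. The closed span of these functions is an algebra, because $r_zr_{z'}=(r_z-r_{z'})/(z'-z)$ and $r_z^2$ is a uniform limit of such products. It separates points, so the Stone–Weierstrass theorem gives Eq. (16).

### 3.2 Learning curves

Fix $t>0$ and write

$$p(\lambda)=e^{-\lambda t},\qquad q(\lambda)=\frac{1-e^{-\lambda t}}\lambda.$$

Let $\varepsilon$ be the row vector of training noise. Solving the linear flow gives

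$$w=YX^Tq(C),\qquad \bar w-w=\bar w\,p(C)-\varepsilon X^Tq(C),\qquad Y-wX=Yp(X^TX).$$

Given $X$, the vector $Y$ has covariance $\sigma_w^2X^TX+\sigma_\epsilon^2I$. The three displayed vectors are therefore centered Gaussians with covariances $f_1(C)$, $f_2(C)$ and $f_3(X^TX)$, where

$$f_1=(\sigma_w^2\lambda+\sigma_\epsilon^2)\lambda q^2,\qquad f_2=\sigma_w^2p^2+\sigma_\epsilon^2\lambda q^2,\qquad f_3=(\sigma_w^2\lambda+\sigma_\epsilon^2)p^2.$$

All three functions are continuous on $[0,\infty]$, and

$$\operatorname{tr}f_3(X^TX)=\operatorname{tr}f_3(C)+(P-N)\sigma_\epsilon^2.$$

Taking traces and applying Eq. (16) proves Eqs. (3)–(5). Since the $f_i$ are bounded, each normalized squared norm has conditional variance $O(1/N)$. This proves convergence in probability.

If the initial weights are instead independent Gaussians of variance $\sigma_0^2$, then $w$ gains the term $w(0)p(C)$. This adds $\sigma_0^2h(2t)$ to Eq. (5), as in Eq. (93) of [2].

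The monotonicity and limit of $E_m$ are immediate from Eq. (4). By monotone convergence and Eq. (14),

$$\ell(\infty)=\rho(\{0\})+\nu\int_{\lambda>0}\frac{d\rho}\lambda,\qquad \int_{\lambda>0}\frac{d\rho}\lambda=-R'(0^+)=\frac{\min(1,\alpha)}{|1-\alpha|}.$$

This gives Eq. (6) and completes part (c). ∎

## 4 Generalization-optimized replay

### 4.1 A unique stopping time

Differentiating Eq. (3) gives

$$\ell'(t)=2\int\big[\nu e^{-\lambda t}-(\lambda+\nu)e^{-2\lambda t}\big]d\rho. \tag{17}$$

This is negative for all $t$ if $\nu=0$. Suppose now that $\nu>0$. The integrand vanishes at $\lambda=0$. For $\lambda>0$ it has the sign of $t-t_\lambda$, where $t_\lambda=\log(1+S\lambda)/\lambda$ decreases strictly from $t_0=S$. Thus $\ell'<0$ for $t\le t_{\lambda_+}$ and $\ell'>0$ for $t\ge t_{\lambda_-}$. Every zero of $\ell'$ satisfies Eq. (7), and at least one zero exists.

To see that there is only one, rescale $\lambda$ by a factor of two in the second term of Eq. (17):

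$$\ell'(t)=-\frac1\pi\int_0^\infty e^{-\lambda t}k(\lambda)\frac{d\lambda}\lambda,\qquad k(\lambda)=\Big(\frac\lambda2+\nu\Big)s(\lambda/2)-\nu s(\lambda).$$

We have $k\le0$ for $\lambda\le2\lambda_-$ and $k\ge0$ for $\lambda\ge\lambda_+$. On the interval $(2\lambda_-,\lambda_+)$, if it is nonempty, the ratio

$$\frac{s(\lambda/2)^2}{s(\lambda)^2}=\frac{\lambda_+-\lambda/2}{\lambda_+-\lambda}\cdot\frac{\lambda/2-\lambda_-}{\lambda-\lambda_-}$$

is a product of positive nondecreasing factors. So $k/s$ is increasing there. Hence there is a $\lambda_0$ with $(\lambda-\lambda_0)k(\lambda)\ge0$ for all $\lambda>0$. Since $k>0$ just below $2\lambda_+$,

$$\frac d{dt}\big[e^{\lambda_0t}\ell'(t)\big]=\frac1\pi\int_0^\infty(\lambda-\lambda_0)k(\lambda)e^{(\lambda_0-\lambda)t}\frac{d\lambda}\lambda>0.$$

Thus $\ell'$ changes sign exactly once.

### 4.2 Dependence on predictability

Comparing Eqs. (4) and (17) gives

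$$E_g'(t)=2\sigma_\epsilon^2\big(\alpha-1+h(t)\big)-2\alpha E_m(t).$$

Setting this to zero proves the equality in Eq. (8). The inequality holds because $E_m$ decreases strictly.

At fixed $t>0$, Eq. (17) is strictly increasing in $\nu$. Raising $S$ therefore makes $\ell'$ negative at the old stopping time, so $t^*$ increases. The positive factors $\sigma_\epsilon^2$ and $\alpha-1+h(t^*)$ in Eq. (8) then both decrease. Finally,

$$E_g(t)=h(2t)+\sigma_\epsilon^2\Big[1-h(2t)+\int\lambda q^2d\rho\Big]$$

decreases strictly with $S$ at each $t>0$, and hence so does its minimum. This proves part (d). ∎

## 5 Comparison of policies

### 5.1 Replay is close to the best predictor

Let $\nu>0$. Given the data, $\bar w$ is Gaussian with mean $YX^T(C+\nu)^{-1}$ and covariance $\sigma_\epsilon^2(C+\nu)^{-1}$. The conditional mean minimizes squared prediction error, so the least excess error is $\nu\,\mathbb EG_N(\nu)\to\nu G(\nu)=:\ell_B$. At $z=\nu$, Eq. (15) becomes

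$$1-\ell_B=\frac{\alpha\ell_B}{\ell_B+\nu},$$

whose positive root is Eq. (9). In particular, $\ell_B\le\ell(t^*)$.

For the upper bound, take $t=S$ and $v=S\lambda$. The integrand of $\ell(S)$ is

$$e^{-2v}+\frac{(1-e^{-v})^2}v=\frac1{1+v}\Big[1+\frac1v\Big(\int_0^vue^{-u}du\Big)^2\Big]\le\frac54\cdot\frac1{1+v},$$

by the Cauchy–Schwarz inequality and $\int_0^\infty u^2e^{-2u}du=1/4$. Integrating gives $\ell(t^*)\le\ell(S)\le\frac54\ell_B$.

If $\nu=0$, the conditional mean is the minimum-norm interpolator. The conditional covariance is the projection onto $\ker C$, which almost surely has dimension $(N-P)_+$. Thus $\ell_B=(1-\alpha)_+=\ell(\infty)$.

### 5.2 Replay beats every deterministic online schedule

Let $g=-h'=\int\lambda e^{-\lambda t}d\rho$. The Laplace transforms of $h$ and $g$ are $G$ and $1-zG$. Multiplying Eq. (15) by $1+G$ and inverting gives

$$g(t)=\alpha h(t)-\int_0^tg(u)h(t-u)\,du.$$

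Chebyshev's inequality gives $h(t-u)\le h(t)/h(u)$, and $\int_0^tg(u)/h(u)\,du=-\log h(t)$. Therefore

$$g\ge h\,(\alpha+\log h). \tag{18}$$

The function $h$ decreases continuously from $1$ to $(1-\alpha)_+$. By Eq. (2), $1>\ell_{\rm on}\ge e^{-\alpha}>(1-\alpha)_+$. We can thus choose $t\in(0,\infty)$ with $h(t)=\ell_{\rm on}$. At this time Eq. (2) says $h(\alpha+\log h)=\nu(1-h)$, so Eq. (18) becomes

$$g\ge\nu(1-h). \tag{19}$$

Consider the measure $d\pi=\lambda q\,d\rho=(1-p)\,d\rho$, which has a density and total mass $1-h$. Since $\ell(t)=\int(p^2+\nu\lambda q^2)\,d\rho$, we have

$$h-\ell(t)=\int q\Big(\frac pq-\nu\Big)d\pi,\qquad \int\Big(\frac pq-\nu\Big)d\pi=g-\nu(1-h).$$

Both $q=\int_0^te^{-\lambda u}du$ and $p/q=\big(\int_0^te^{\lambda u}du\big)^{-1}$ decrease strictly in $\lambda$. Chebyshev's inequality and Eq. (19) now give

$$(1-h)\big(h-\ell(t)\big)>\big(g-\nu(1-h)\big)\int q\,d\pi\ge0.$$

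Hence $\ell(t^*)\le\ell(t)<h(t)=\ell_{\rm on}$. This proves part (e) and completes the proof of the theorem. ∎
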